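# The Largest Price of Perfect Information for a Risk-Averse Decision Maker

Claude

*Autonomous unpublished manuscript*

We determine the most that a risk-averse decision maker can be willing to pay for perfect information in static, dynamic and decentralized stochastic programs. The return is jointly concave in the data and the decisions and Lipschitz in the data. The feasible set is fixed, compact and convex, and the data are normal or, more generally, strongly log-concave. Match scalar decisions to random variables that they do not observe, so that the matched variance parameters have the largest possible sum. We prove that every risk averter weakly prefers one implementable policy, the same for all, to receiving perfect information and paying an independent random fee. The fee is the Lipschitz constant times the length of a normal vector with the matched variances. Unmatched variables do not enter, however many there are. The resulting bound on the price is the best possible over this class of problems, for every information pattern and every strictly increasing concave utility of at most exponential growth. In the static case the policy is the mean of the wait-and-see solutions. A corresponding bound, with nonoptimal constants, holds for arbitrary bounded independent data.

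---

CONSIDER a decision $x=(x_1,\dots,x_T)$ in a nonempty compact convex set $K\subset\mathbb R^T$. It earns $f(r,x)$, where $r=(r_1,\dots,r_Q)$ is a random vector with values in a closed convex set $R$. The scalar $x_j$ must be chosen knowing only the variables $r_i$ with $i\in A_j$. We call $(A_1,\dots,A_T)$ the *information pattern*. A *policy* is a measurable map $x(r)$, lying in $K$ almost surely, whose $j$th component depends only on $r_{A_j}$.

In a static problem every $A_j$ is empty. In a dynamic problem $A_j$ indexes the variables of the periods before decision $j$. Other patterns describe delays, imperfect recall, and teams in the sense of Marschak and Radner [15].

Let $\phi(r)=\max_{x\in K}f(r,x)$, and let $x^*(r)$ be a measurable maximizer, the wait-and-see solution. For a strictly increasing concave utility $u$ on $\mathbb R$, the price $EVPI$ of perfect information is defined by

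$$Eu[\phi(r)-EVPI]=\sup_{\text{policies}}Eu[f(r,x(r))].\tag{1}$$

Whenever we speak of this price we assume $|u(t)|\le Ce^{C|t|}$ for some $C$. Under the hypotheses below, both sides of (1) are then finite and its solution is unique.

Avriel and Williams [1] bounded $EVPI$ for linear utility by combining Jensen's inequality with the decision that is optimal at $Er$. Ziemba and Butterworth [22] extended the argument to concave utility. Huang, Vertinsky and Ziemba [9] obtained convergent bounds for linear utility and independent data by subdividing the range of each variable. For concave utility they gave the Jensen bound and a mean-variance comparison, in static and dynamic form. That comparison requires the returns with and without information to belong to one location-scale family.

Subdivision bounds have since been developed for dependent data and for risk-averse programs [5, 10, 14]. Information relaxations [3] give bounds from a penalty designed for the problem at hand. Bounds through mutual information are also available [11, 21], but they are infinite for perfect observation of a continuous variable. Hilton [8] showed that the value of information has no general monotone relation to risk aversion, so a bound for linear utility does not settle the concave case.

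The explicit Jensen bounds charge for all of the uncertainty, including the part that no decision could exploit. For example, if $f(r,x)=-|r|$ and $r$ is standard normal, they are of order at least $\sqrt Q$, although information is worthless. They also give no credit for observations made along the way. We ask how much of the uncertainty can contribute to the price.

We use the following assumptions, in which $|\cdot|$ is the Euclidean norm, $L>0$, and $s_1\ge\dots\ge s_Q>0$.

**(A)** The density of $r$ is $\exp(-\sum_i r_i^2/2s_i^2)$ times a log-concave function.

**(B)** The function $f$ is continuous on $R\times K$ and concave in $x$, and $|f(r,x)-f(r',x)|\le L|r-r'|$.

**(C)** The function $f$ is jointly concave in $(r,x)$.

Assumption (C) is the concavity hypothesis of [9]. Assumption (A) allows dependence within and between periods. It holds for every nondegenerate normal law with covariance at most $\operatorname{diag}(s_i^2)$, and for any such law conditioned on a convex set of positive probability.

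Join variable $i$ to decision $j$ when $i\notin A_j$. A set of variables is *matchable* if its members can be assigned to distinct adjacent decisions. Let $\nu_k$ be the largest size of a matchable subset of $\{1,\dots,k\}$, with $\nu_0=0$. Put

$$B=\{k:\nu_k>\nu_{k-1}\},\qquad \rho^2=\sum_{i\in B}s_i^2,\qquad \xi=\Big(\sum_{i\in B}s_i^2G_i^2\Big)^{1/2},\tag{2}$$

where $G$ is a standard normal vector independent of $r$. Thus $B$ is found by scanning the variables in order and keeping each one that leaves the set matchable.

For integrable random variables write $Y\succeq Y'$ if $Eu(Y)\ge Eu(Y')$ for every nondecreasing concave $u$ on $\mathbb R$. Our main result, Theorem 3, states that under (A), (B) and (C) some policy satisfies

$$f(r,x(r))\succeq\phi(r)-L\xi .$$

Theorem 4 deduces the exact worst-case price for each utility. Theorem 2 identifies the policy in the static case, and Theorem 5 treats bounded independent data.

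It suffices to test $\succeq$ on the class $\mathcal U$ of nondecreasing concave 1-Lipschitz functions. Indeed, every nondecreasing concave function is a decreasing limit of multiples of these.

As in [9], we subdivide the range of $r$ and apply Jensen's inequality in each cell. We choose the cells so that a given system of nonanticipativity multipliers has mean zero in each. Cutting a measure into thin convex pieces while preserving integrals is the localization method of Payne and Weinberger [17] and Lovász and Simonovits [12]. Versions with several constraints are due to Gromov [6] and Fradelizi and Guédon [4].

Gromov's waist theorem is the closest earlier result known to us. In a static problem with standard normal data and continuous $x^*$, it yields a decision whose regret is stochastically at most $2L$ times a chi variable with $T$ degrees of freedom. Here we obtain the exact fee, make it independent of $\phi$, and allow an arbitrary information pattern. The last step requires the cuts to be made in a particular order, which Lemma 1(b) supplies.

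We use the Borsuk–Ulam theorem, Prékopa's theorem [18] that marginals of log-concave functions are log-concave, and the following two results.

**Hargé's Inequality** [7]. *If the density of $w\in\mathbb R^Q$ is the standard normal density times a log-concave function, then $Eh(w-Ew)\le Eh(G)$ for every convex $h$.*

**Density Bound** [13, Lemma 5.5]. *A log-concave density on $\mathbb R$ with standard deviation $\sigma$ is at most $1/\sigma$.*

In particular, the mean absolute deviation of such a law from any point is at least $\sigma/4$.

For a set $D$ of variables, let $H(D)=\{j:D\not\subset A_j\}$ be the set of adjacent decisions.

**LEMMA 1.** (a) *$B$ is matchable and maximizes $\sum s_i^2$ among matchable sets.*

(b) *There are sets $D_1\subset\dots\subset D_Q$, with $D_k\subset\{1,\dots,k\}$, such that $\nu_k=k-|D_k|+|H(D_k)|$.*

(c) *There are $\alpha_j,\beta_i\ge0$ with $\sum\alpha_j+\sum\beta_i=\rho^2$ and $\alpha_j+\beta_i\ge s_i^2$ whenever $i\notin A_j$.*

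*Proof.* Part (a) is the greedy algorithm for a transversal matroid, and (c) is Egerváry's duality theorem for weighted matchings; see [20].

For (b), let $d(D)=|D|-|H(D)|$. The defect form of Hall's theorem gives $\nu_k=k-\max d(D)$, with the maximum over $D\subset\{1,\dots,k\}$. The function $d$ is supermodular. If $D_k$ is a maximizer for $k$ and $D$ is one for $k+1$, then

$$d(D_k\cup D)\ge d(D)+d(D_k)-d(D_k\cap D)\ge d(D).$$

We may therefore take $D_{k+1}=D_k\cup D$. ∎

We identify a finite partition with the $\sigma$-field it generates, and ignore null sets.

**THEOREM 1.** *Assume* (A). *Let $\lambda_1(r),\dots,\lambda_T(r)$ be integrable, with $E[\lambda_j\mid r_{A_j}]=0$ for each $j$, and let $\varepsilon>0$. There are a finite partition $\mathcal G$ of $\mathbb R^Q$ into convex cells and a $\mathcal G$-measurable $\eta\ge0$ with $E\eta\le\varepsilon$ such that*

(a) *$E[\lambda_j\mid\mathcal G]=0$ for every $j$;*

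(b) *with $m=E[r\mid\mathcal G]$, every nondecreasing convex 1-Lipschitz $h$ satisfies*

$$E[h(|r-m|)\mid\mathcal G]\le Eh(\xi)+\eta .\tag{3}$$

*Proof.* Let $S=\operatorname{diag}(s_i)$ and $w=S^{-1}r$. Conditional on any convex cell of positive probability, $w$ satisfies the hypothesis of Hargé's inequality.

Write $\mu_l(\Gamma)$ for the $l$th largest eigenvalue of a positive semidefinite matrix, and set it to zero when $l$ exceeds the order. Put $\tau_n(\Gamma)=\sum_{l>n}\mu_l(\Gamma)$. For $n$ less than the order, this is the minimum of $\operatorname{tr}(\Pi\Gamma)$ over orthogonal projections $\Pi$ of corank $n$. Hence $\tau_n$ is concave and monotone. By the law of total covariance,

$$E\tau_n[\operatorname{Cov}(w_D\mid\mathcal G)]\quad\text{does not increase when }\mathcal G\text{ is refined.}\tag{4}$$

*Construction of the cells.* Fix $\delta>0$. We begin with the trivial partition and refine it in stages $k=1,\dots,Q$. Property (a) will hold throughout. During stage $k$, membership in a cell will depend only on $w_{D_k}$. This is true when the stage begins because the sets of Lemma 1(b) are nested.

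Write $D=D_k$ and $n=|H(D)|$. The aim of the stage is to achieve

$$E\tau_n[\operatorname{Cov}(w_D\mid\mathcal G)]\le\delta^2/Q.\tag{5}$$

If $|D|\le n$ there is nothing to do. Otherwise take a cell $C$, and let $U\subset\mathbb R^D$ be spanned by $n+1$ leading orthonormal eigenvectors of $\operatorname{Cov}(w_D\mid C)$. On the unit sphere of $U\times\mathbb R$ define

$$(v,a)\mapsto E\Big[1_C\operatorname{sign}(v\cdot w_D+a)\,\big(1,(\lambda_j)_{j\in H(D)}\big)\Big]\in\mathbb R^{n+1}.$$

The map is odd. It is continuous because hyperplanes have probability zero. The sphere has dimension $n+1$, so the Borsuk–Ulam theorem gives a zero $(v,a)$, and the first coordinate shows that $v\ne0$.

Cut $C$ along $v\cdot w_D+a=0$. The two parts have equal probability. For $j\in H(D)$, the integrals of $\lambda_j$ over the two parts are equal and sum to zero, so both vanish. For $j\notin H(D)$, the parts are determined by $r_{A_j}$, so both integrals vanish by hypothesis. Thus (a) is preserved.

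The cut is at the conditional median of the log-concave variable $v\cdot w_D/|v|$. Its mean on either part differs from its mean on $C$ by its mean absolute deviation from that median. By the density bound, the square of this difference is at least $\mu_{n+1}[\operatorname{Cov}(w_D\mid C)]/16$.

Cutting every cell once therefore lowers $E\operatorname{tr}\operatorname{Cov}(w_D\mid\mathcal G)$ by at least $1/(16Q)$ times the left side of (5). The expected trace is finite and nonnegative, so (5) holds after finitely many rounds. This ends the stage.

By (4), the final partition satisfies (5) for every $k$. Let $\Gamma=\operatorname{Cov}(w\mid\mathcal G)$, let $J_k$ be the projection onto the first $k$ coordinates, and put

$$e=\max_{0\le k\le Q}\mu_{\nu_k+1}(J_k\Gamma J_k).$$

The submatrix indexed by $D_k$ arises from the leading $k\times k$ block of $\Gamma$ by deleting $k-|D_k|$ rows and columns. Cauchy interlacing and Lemma 1(b) give

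$$\mu_{\nu_k+1}(J_k\Gamma J_k)\le\mu_{|H(D_k)|+1}[\operatorname{Cov}(w_{D_k}\mid\mathcal G)].$$

Summing (5) over $k$ yields $Ee\le\delta^2$.

*Comparison within a cell.* Fix a cell and condition on it. Let $z=w-Ew$, so that $r-m=Sz$. Let $\Pi$ be the spectral projection of $\Gamma$ for the eigenvalues that are at least $\delta$. Then

$$E|S(I-\Pi)z|\le s_1\sqrt{Q\delta},\qquad \Pi\le\Gamma/\delta,\tag{6}$$

where matrices are compared in the semidefinite order.

The matrices $\Pi J_k\Pi$ and $J_k\Pi J_k$ have the same eigenvalues. Hence $\mu_{\nu_k+1}(\Pi J_k\Pi)\le e/\delta$. With $s_{Q+1}=0$ we also have $S^2\le s_{k+1}^2I+s_1^2J_k$. It follows that

$$\mu_{\nu_k+1}(\Pi S^2\Pi)\le s_{k+1}^2+s_1^2e/\delta,\qquad 0\le k\le Q.\tag{7}$$

Write $B=\{i_1<i_2<\cdots\}$. Put $t_l=s_{i_l}$ for $l\le|B|$ and $t_l=0$ otherwise. Use (7) with $k=i_l-1$ in the first case and with $k=Q$ in the second. It shows that the $l$th singular value of $S\Pi$ is at most $t_l+s_1\sqrt{e/\delta}$. By rotation invariance of $G$,

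$$Eh(|S\Pi G|)\le Eh(\xi)+s_1\sqrt{Qe/\delta}.$$

The function $z\mapsto h(|S\Pi z|)$ is convex. Hargé's inequality and (6) now give (3) with

$$\eta=s_1\sqrt Q\,\big(\sqrt\delta+\sqrt{e/\delta}\big).$$

Averaging over the cells gives $E\eta\le2s_1\sqrt{Q\delta}$, which is at most $\varepsilon$ for small $\delta$. ∎

## 1. THE STATIC CASE WITH CONCAVE UTILITY

When every $A_j$ is empty, $B$ consists of the first $\min(T,Q)$ indices.

**THEOREM 2.** *Suppose that the problem is static and satisfies* (A) *and* (B). *Let $\bar x=Ex^*(r)$.*

(a) *If* (C) *holds, then $f(r,\bar x)\succeq\phi(r)-L\xi$.*

(b) *Without* (C), *$f(r,\bar x)\succeq\phi(r)-L(\xi+E\xi)$.*

The proof uses a lemma that is valid for every information pattern.

**LEMMA 2.** *Assume* (A) *and* (B). *Let $F=L\xi$ if* (C) *holds, and $F=L(\xi+E\xi)$ otherwise. If $\mathcal G$ is a partition given by Theorem 1, then $y=E[x^*(r)\mid\mathcal G]$ takes values in $K$ and*

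$$Eu[f(r,y)]\ge Eu[\phi(r)-F]-2L\varepsilon\qquad\text{for all }u\in\mathcal U.\tag{8}$$

*Proof.* Convexity of $K$ gives $y\in K$. Let $c=E[\phi\mid\mathcal G]$. Under (C), Jensen's inequality gives $f(m,y)\ge c$, so $f(r,y)\ge c-L|r-m|$. In each cell apply (3) to $h(t)=-u(c-Lt)/L$. This gives

$$E[u(f(r,y))\mid\mathcal G]\ge E_\xi u(c-L\xi)-L\eta\ge E[u(\phi-L\xi)\mid\mathcal G]-L\eta .$$

The second inequality is Jensen's, using the independence of $\xi$ and $r$. Taking expectations proves (8).

Without (C), concavity in $x$, the Lipschitz condition, and (3) with $h(t)=t$ give

$$f(m,y)\ge E[f(m,x^*(r))\mid\mathcal G]\ge c-LE\xi-L\eta .$$

Repeat the preceding argument with $c-LE\xi$ in place of $c$. The error is now $2L\eta$. ∎

*Proof of Theorem 2.* Apply Theorem 1 with $\lambda=x^*(r)-\bar x$. Its part (a) says that $y=\bar x$. Let $\varepsilon\to0$ in (8). ∎

*Remark 1.* The decision $\bar x$ is an average of solutions of deterministic programs, and it does not depend on $u$. The partition is needed only in the proof.

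*Remark 2.* A static problem is unchanged by a rotation of $r$. For nondegenerate normal data one may therefore take the $s_i^2$ to be the eigenvalues of the covariance matrix. Only the $T$ largest enter the bound.

As an illustration, take five decisions, 10,000 independent standard normal variables, and any jointly concave return with $L=1$. For linear utility the Jensen bound can be as large as $E|r|\approx100$. Theorem 2 gives $EVPI\le E\xi<2.13$.

*Remark 3.* Part (b) admits bilinear returns such as the portfolio return $r\cdot x$, which does not satisfy (C). The distinction affects the portfolio illustration in [9, Section 3]. There $u(t)=\sqrt t$, and $r_1,r_2$ are uniform on $[1,3]$ and $[2,3]$. Taking them independent, the decision $(0,1)$ is optimal and $E(\phi-r_2)=1/12$. By concavity,

$$E\sqrt{\phi-0.06}-E\sqrt{r_2}\ge\frac{1}{24\sqrt3}-\frac{0.06}{2\sqrt{1.94}}>0 .$$

The price thus exceeds $0.06$, so the Jensen figure $0.0090$ reported there is not an upper bound.

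## 2. THE DYNAMIC AND DECENTRALIZED CASES WITH CONCAVE UTILITY

For a general pattern, the rule $y$ of Lemma 2 need not be a policy. However, Theorem 1 makes it orthogonal to any prescribed multiplier for the information constraints, and a separation argument then produces a policy. Such multipliers go back to Rockafellar and Wets [19].

**THEOREM 3.** *Assume* (A) *and* (B), *and let the information pattern be arbitrary.*

(a) *If* (C) *holds, there is a policy with $f(r,x(r))\succeq\phi(r)-L\xi$.*

(b) *Without* (C), *there is a policy with $f(r,x(r))\succeq\phi(r)-L(\xi+E\xi)$.*

*Proof.* We work in the Hilbert space of square-integrable $\mathbb R^T$-valued functions of $r$. Let $\mathcal N$ be the closed subspace of functions whose $j$th component depends only on $r_{A_j}$, for every $j$. Its orthogonal complement consists of the $\lambda$ with $E[\lambda_j\mid r_{A_j}]=0$ for every $j$.

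Let $\mathcal C_\varepsilon$ be the set of all $K$-valued functions $y(r)$ that satisfy (8). It is bounded and contains $x^*$. It is convex because $u[f(r,\cdot)]$ is concave. It is closed by dominated convergence, since $f$ is continuous and $|f(r,x)|\le\text{const}+L|r|$. Hence it is weakly compact.

Suppose that $\mathcal C_\varepsilon$ does not meet $\mathcal N$. Strict separation gives $\lambda\in\mathcal N^\perp$ with $E(\lambda\cdot y)>0$ for every $y\in\mathcal C_\varepsilon$. Apply Theorem 1 to this $\lambda$. By Lemma 2, the function $y=E[x^*\mid\mathcal G]$ belongs to $\mathcal C_\varepsilon$. But

$$E(\lambda\cdot y)=E\big(E[\lambda\mid\mathcal G]\cdot y\big)=0,$$

a contradiction.

The sets $\mathcal C_\varepsilon\cap\mathcal N$ are therefore nonempty and weakly compact, and they decrease as $\varepsilon\downarrow0$. Any point in their intersection is a policy with the required property. ∎

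**THEOREM 4.** *Fix the information pattern, the numbers $s_i$ and $L$, and a strictly increasing concave $u$ of at most exponential growth. Over all laws, feasible sets and returns satisfying* (A), (B) *and* (C),

$$\sup EVPI=\sup_{c\in\mathbb R}\big\{c-u^{-1}[Eu(c-L\xi)]\big\}.\tag{9}$$

*The supremum is the same if the $r_i$ are required to be independent normal variables with variances $s_i^2$. In particular,*

(a) *for linear utility it equals $LE\xi$, which lies between $\sqrt{2/\pi}\,L\rho$ and $L\rho$;*

(b) *for $u(t)=-e^{-\gamma t}$ with $\gamma>0$, it equals $\gamma^{-1}\log Ee^{\gamma L\xi}$.*

*Proof.* If $B$ is empty, every decision observes every variable and both sides vanish. Suppose that $B$ is not empty, and let $p$ denote the right side of (9).

If $p$ is finite, then $Eu(c-L\xi)\ge u(c-p)$ for every $c$. The policy of Theorem 3(a) therefore satisfies

$$Eu[f(r,x(r))]\ge Eu(\phi-L\xi)\ge Eu(\phi-p),$$

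so $EVPI\le p$.

For the reverse inequality, let the $r_i$ be independent centered normal variables with variances $s_i^2$. By Lemma 1(a), choose distinct decisions $j(i)$, for $i\in B$, with $i\notin A_{j(i)}$. Take $K=[-M,M]^T$ and

$$f(r,x)=c-L\Big(\sum_{i\in B}(r_i-x_{j(i)})^2\Big)^{1/2}.\tag{10}$$

This return satisfies (B) and (C). Let $u'$ denote the right derivative. For any policy, concavity gives, almost surely,

$$u[f(r,x(r))]\le u(c-L|r_B|)+L\,u'(c-L|r_B|)\sum_{i\in B}\frac{r_i\,x_{j(i)}(r)}{|r_B|}.$$

The term indexed by $i$, with its factor $u'$, is integrable. It is odd in $r_i$, because $x_{j(i)}$ does not depend on $r_i$. Its expectation is therefore zero. Thus $x=0$ is optimal, with expected utility $Eu(c-L\xi)$.

As $M\to\infty$, $\phi(r)$ increases to $c$. By dominated convergence, the solution of (1) tends to $c-u^{-1}[Eu(c-L\xi)]$. Taking the supremum over $c$ proves (9).

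The values in (a) and (b) follow by substitution. Finally, $E\xi\le(E\xi^2)^{1/2}=\rho$, while concavity of the square root gives $\xi\ge\rho^{-1}\sum_{i\in B}s_i^2|G_i|$. ∎

*Remark 4.* Consider the $N$-period problem of [9], in which $T_n$ scalar decisions are made before the variables of period $n$ are observed. A set is matchable exactly when, for each $n$, it contains at most $T_1+\dots+T_n$ variables from the first $n$ periods. Theorems 3 and 4 then require no location-scale relation between the two returns and no independence between periods.

For example, take three periods with one decision each, and let the $s_i$ in the three periods be $(5,4)$, $(1,1)$ and $(3,2)$. The scan keeps 5, rejects 4, and keeps 3 and 2, so $\rho^2=38$.

As a second example, let each period have one decision and any positive number of variables, with $s_i=q^{\,n-1}$ in period $n$ and $0<q<1$. Then $B$ contains one variable from each period, and

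$$\rho^2\le 1/(1-q^2).$$

This is uniform in both the horizon and the number of variables. If the first period has at least $N$ variables, treating the same $N$ decisions as static gives $\rho^2=N$.

*Remark 5.* The bound (9) is exact over the stated class. It need not be exact for each individual dependent law. Also, the proof of Theorem 3 gives existence only: outside the static case we have no formula for the policy.

## 3. THE CASE OF BOUNDED INDEPENDENT RANDOM VARIABLES

The subdivision bounds of [9] allow arbitrary independent laws on intervals. These may be discrete, and Theorem 1 does not apply to them. Nevertheless, the same matching governs the price up to constants.

In this section the $r_i$ are independent, $R=\prod_i[a_i,b_i]$, and $s_i=b_i-a_i$. The $s_i$ are again positive and in nonincreasing order, and $B$ and $\rho$ are defined by (2). Let $\zeta$ be an exponential variable with mean one, independent of $r$.

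**THEOREM 5.** *Let the data be independent and bounded as above, and let the information pattern be arbitrary.*

(a) *Under* (B) *and* (C) *there is a policy with*

$$f(r,x(r))\succeq\phi(r)-L\,[\,6\rho+s_1(1+\zeta)\,].\tag{11}$$

*If every variable is unobserved by at least one decision, then $EVPI\le8L\rho$ for linear utility.*

(b) *For any given $s_i$ and $L$, some problem of this kind satisfying* (B) *and* (C) *has $EVPI=L\rho/2$ for every strictly increasing concave utility.*

The proof uses exponential means. For $\theta\ne0$ put

$$M^\theta g=\theta\log\int e^{g/\theta},$$

where the integral is over one coordinate. For a random variable it is taken with respect to its law. For a decision it is taken with respect to the uniform probability on an interval, and we let $M^0$ be the maximum. These operators are monotone and commute with the addition of constants. For $\theta>0$ we have $M^{-\theta}\le E\le M^\theta$.

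**Maurey's Inequality** [16]. *Let a random variable take values in an interval of length $s$, let $g$ be continuous and concave on that interval, and let $\theta>0$. Then*

$$M^\theta g\le M^{-\theta}g^{\#},\qquad\text{where}\quad g^{\#}(t)=\max_{t'}\Big\{g(t')-\frac{\theta(t-t')^2}{4s^2}\Big\}.$$

We also use the device of contracting the feasible set toward an optimum, as in Blum and Kalai's analysis of universal portfolios [2].

*Proof of Theorem 5.* (a) If $\rho=0$, then $x^*$ is a policy and there is nothing to prove. Let $\rho>0$, and suppose at first that $K$ is a product of nondegenerate intervals.

*Step 1: a sequential problem.* Take $\alpha_j,\beta_i$ from Lemma 1(c). Call variable $i$ *large* if $\beta_i>s_i^2/2$. The large variables have $\sum s_i^2\le2\rho^2$. Replace them by their means, and denote the resulting return and its maximum by $\tilde f$ and $\tilde\phi$. The Lipschitz condition, and Jensen's inequality for the concave function $\phi$, give

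$$f\ge\tilde f-\sqrt2L\rho,\qquad E\tilde\phi\ge E\phi.\tag{12}$$

Let $\kappa=2L/(3\rho)$. Assign the parameter $\theta_i=\kappa s_i^2$ to each remaining variable and the parameter $\theta'_j=2\kappa\alpha_j$ to each decision. List these variables and decisions together in order of decreasing parameter, with decisions first in a tie.

If $i$ remains and $i\notin A_j$, then $\theta'_j\ge\theta_i$, so $j$ precedes $i$. Hence a rule in which each decision uses only earlier variables of the list is a policy.

Below we apply one operator for each item of the list, with the first item outermost. Let $Z$ be the result of applying to $\tilde f$ the maximum at each decision and the expectation at each variable. This is the optimal expected return of the sequential problem.

*Step 2: a replacement rule.* For $\chi>0$, let $W_i$ act on coordinate $r_i$ by

$$W_ig(t)=\max_{t'}\{g(t')-\chi(t-t')^2/4\}.$$

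Suppose that at each variable an operator $O_i$ is replaced by an operator $O_i'$, where $O_ig\le O_i'W_ig$ for concave $g$. Suppose that all operators are monotone and commute with constants. Suppose also that the $O_i'$ and the decision operators preserve joint concavity. We claim that the replacement lowers the value at $\tilde f$ by at most $L^2/\chi$.

Make the replacements from the innermost outward. The $W_i$ preserve joint concavity, so the function to which the next $O_i$ is applied is concave. After replacing $O_i$ by $O_i'W_i$, move $W_i$ inward past the remaining operators. This can only increase the value, since those operators are monotone and commute with constants. At the end all the $W_i$ act directly on $\tilde f$. Together they increase it by at most $\max_{t\ge0}(Lt-\chi t^2/4)=L^2/\chi$. This proves the claim.

*Step 3: the expected return.* Define $\Phi_n(g)$ by applying $M^{\theta'_j}$ at the decisions and expectations at the variables, in the order of the list. Define $\Phi_p(g)$ with the same operators, but with all expectations moved to the outside. We claim that

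$$\Phi_p(\tilde f)\le\Phi_n(\tilde f)+L^2/\kappa,\tag{13}$$

$$\Phi_n(\tilde f)\le\Phi_n(\tilde f/3)+\tfrac23Z\le\Phi_p(\tilde f/3)+\tfrac23Z,\tag{14}$$

$$\Phi_p(\tilde f)\ge\Phi_p(\tilde f/3)+\tfrac23E\tilde\phi-2\kappa\rho^2\log3.\tag{15}$$

For (13), first increase each expectation in $\Phi_p$ to $M^{\theta_i}$. For operators acting on different coordinates, Minkowski's integral inequality gives

$$M^{\theta}M^{\theta'}g\le M^{\theta'}M^{\theta}g\qquad(0<\theta\le\theta').$$

Thus moving the variables to their places in the list can only increase the value. Now apply Step 2 with $\chi=\kappa$ to change each $M^{\theta_i}$ back to an expectation. Maurey's inequality supplies the required comparison, because $\theta_i/s_i^2=\kappa$. The decision operators preserve concavity, by Prékopa's theorem when $\theta'_j>0$ and by partial maximization when $\theta_j'=0$.

The first inequality in (14) follows by backward induction from $M^\theta(g+h)\le M^\theta g+\max h$. For the second, note that $M^\theta$ is a convex functional when $\theta\ge0$. Moving an expectation outside it therefore cannot decrease the value.

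For (15), fix the data and a maximizer $\tilde x$ of $\tilde f$. Restrict the operator for decision $j$ to points $\tfrac23\tilde x_j+\tfrac13y_j$, where $y_j$ ranges over the original interval. The change of variable contributes $-\theta'_j\log3$. By concavity,

$$\tilde f(r,\tfrac23\tilde x+\tfrac13y)\ge\tfrac23\tilde\phi(r)+\tfrac13\tilde f(r,y).$$

Since $\sum\theta'_j\le2\kappa\rho^2$, taking expectations gives (15).

Combining (13), (14) and (15), we obtain

$$E\tilde\phi-Z\le\tfrac32\big(2\kappa\rho^2\log3+L^2/\kappa\big)\le4.5\,L\rho.\tag{16}$$

*Step 4: the lower tail.* Let $\theta=Ls_1$. In the definition of $Z$, replace every expectation by $M^{-\theta}$. This operator preserves concavity by Hölder's inequality. Since $E\le M^\theta$ and $\theta/s_i^2\ge L/s_1$, Maurey's inequality allows us to apply Step 2 with $\chi=L/s_1$. The new value is therefore at least $Z-Ls_1$.

The new recursion is dynamic programming for exponential utility. Its maxima admit measurable selections by continuity and compactness. Hence some policy satisfies

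$$E\exp[-\tilde f(r,x(r))/\theta]\le\exp[-(Z-Ls_1)/\theta].$$

By Markov's inequality, $\tilde f(r,x(r))$ is stochastically at least $Z-Ls_1(1+\zeta)$. By (12), (16) and $4.5+\sqrt2<6$, the return $f(r,x(r))$ is stochastically at least

$$E\phi-L[6\rho+s_1(1+\zeta)].$$

Jensen's inequality now gives (11).

*Step 5: a general feasible set.* Enclose $K$ in a box. On the box define

$$f_k(r,x)=\max_{y\in K}\{f(r,y)-k|x-y|\},\qquad k=1,2,\dots$$

Each $f_k$ satisfies (B) and (C), and its maximum over the box is $\phi$. Let $x^k$ be a policy satisfying (11) for $f_k$. Let $y^k(r)\in K$ be a measurable maximizer in the definition of $f_k(r,x^k(r))$. Then

$$f(r,y^k)=f_k(r,x^k)+k|x^k-y^k|.$$

Thus $y^k$ satisfies (11) for $f$. Since $f\le\phi$, we also have $kE|x^k-y^k|\le L(6\rho+2s_1)$. The functions are uniformly bounded, so $x^k-y^k\to0$ in mean square.

As in the proof of Theorem 3, the $K$-valued functions satisfying (11) form a weakly compact set. A weak limit point of $(y^k)$ lies in that set and in $\mathcal N$, and is the required policy.

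Finally, if variable 1 is unobserved by some decision, then $1\in B$ and $s_1\le\rho$. The mean of the fee in (11) is then at most $8L\rho$.

(b) Let $r_i=\pm s_i/2$ with equal probabilities, let $K=[-s_1,s_1]^T$, and use the return (10). Then $\phi=c$. The symmetry argument in the proof of Theorem 4 shows that $x=0$ is optimal. Its return is the constant $c-L\rho/2$. ∎

*Remark 6.* In the static and dynamic problems of [9], the first decision observes nothing. For linear utility, Theorem 5 therefore places the worst-case value of perfect information between $L\rho/2$ and $8L\rho$, for any number of variables and periods. We have not determined the best constant for bounded independent data.

## REFERENCES

1. M. Avriel and A. C. Williams, "The Value of Information and Stochastic Programming," *Opns. Res.* **18**, 947–954 (1970).
2. A. Blum and A. Kalai, "Universal Portfolios With and Without Transaction Costs," *Machine Learning* **35**, 193–205 (1999).
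3. D. B. Brown, J. E. Smith and P. Sun, "Information Relaxations and Duality in Stochastic Dynamic Programs," *Opns. Res.* **58**, 785–801 (2010).
4. M. Fradelizi and O. Guédon, "A Generalized Localization Theorem and Geometric Inequalities for Convex Bodies," *Adv. Math.* **204**, 509–529 (2006).
5. K. Frauendorfer, "Solving SLP Recourse Problems with Arbitrary Multivariate Distributions: The Dependent Case," *Math. Opns. Res.* **13**, 377–394 (1988).
6. M. Gromov, "Isoperimetry of Waists and Concentration of Maps," *Geom. Funct. Anal.* **13**, 178–215 (2003).
7. G. Hargé, "A Convex/Log-Concave Correlation Inequality for Gaussian Measure and an Application to Abstract Wiener Spaces," *Probab. Theory Related Fields* **130**, 415–440 (2004).
8. R. W. Hilton, "The Determinants of Information Value: Synthesizing Some General Results," *Management Sci.* **27**, 57–64 (1981).
9. C. C. Huang, I. Vertinsky and W. T. Ziemba, "Sharp Bounds on the Value of Perfect Information," *Opns. Res.* **25**, 128–139 (1977).
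10. D. Kuhn, *Generalized Bounds for Convex Multistage Stochastic Programs*, Springer, Berlin, 2005.
11. B. Le roux Tardif, "Price Information Is Not Enough: Ordering and Decision Rules in Storage Bidding," arXiv:2608.08377 (2026).
12. L. Lovász and M. Simonovits, "Random Walks in a Convex Body and an Improved Volume Algorithm," *Random Structures Algorithms* **4**, 359–412 (1993).
13. L. Lovász and S. Vempala, "The Geometry of Logconcave Functions and Sampling Algorithms," *Random Structures Algorithms* **30**, 307–358 (2007).
14. F. Maggioni and G. Ch. Pflug, "Guaranteed Bounds for General Nondiscrete Multistage Risk-Averse Stochastic Optimization Programs," *SIAM J. Optim.* **29**, 454–483 (2019).
15. J. Marschak and R. Radner, *Economic Theory of Teams*, Yale University Press, New Haven, 1972.
16. B. Maurey, "Some Deviation Inequalities," *Geom. Funct. Anal.* **1**, 188–197 (1991).
17. L. E. Payne and H. F. Weinberger, "An Optimal Poincaré Inequality for Convex Domains," *Arch. Rational Mech. Anal.* **5**, 286–292 (1960).
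18. A. Prékopa, "On Logarithmic Concave Measures and Functions," *Acta Sci. Math. (Szeged)* **34**, 335–343 (1973).
19. R. T. Rockafellar and R. J.-B. Wets, "Nonanticipativity and $L^1$-Martingales in Stochastic Optimization Problems," *Math. Programming Study* **6**, 170–187 (1976).
20. A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, Berlin, 2003.
21. A. Tuisov, "Search as Computation Allocation," arXiv:2607.27871 (2026).
22. W. T. Ziemba and J. E. Butterworth, "Bounds on the Value of Information in Uncertain Decision Problems," *Stochastics* **1**, 361–378 (1975).
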